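\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathsf{G}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Tor}{\mathsf{T}}
\newcommand{\Cen}{\mathsf{C}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\gap}{gap}

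\begin{document}
\title{Long-run filtering error for integrator chains\\ on compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper studies the long-run accuracy of optimal filtering for chains of
  $d\ge2$ integrators on a compact connected group $\G$ of orthogonal
  matrices. The last integrator is driven by a known input and by isotropic
  white noise. The group element is measured continuously in additive white
  noise. Linearization predicts a mean-square error of $\dim\G$ times a scalar
  Kalman variance. We show that, for every bounded open-loop input and at
  every noise level, the time-averaged optimal error converges to that of the
  same problem on a maximal torus. This limit is at most the rank of $\G$
  times the scalar variance, with asymptotic equality for small noise. For the
  same inputs, the velocity error of every estimator diverges unless $\G$ is
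  abelian. We then allow all inputs, including unbounded ones and measurement
  feedback. The least long-run error is that of the connected centre of $\G$.
  The greatest is asymptotic, for small noise, to the linear prediction. For
  attitude estimation the three small-noise factors are one, zero and three.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A principal use of observers on Lie groups is to remove noise from
measurements of orientation. Most designs are nevertheless analysed without
noise, and their accuracy is predicted from a linear model on the Lie algebra.
It is natural to ask how much noise can really be removed, and whether the
linear model gives the right answer.

For first-order kinematics, observers with autonomous error dynamics were
developed in~\cite{MHP08},~\cite{LTM10}. Koldychev and Nielsen~\cite{KN14}
used the matrix logarithm to make the error dynamics exactly linear, and
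log-linearity underlies the stability theory of the invariant Kalman
filter~\cite{BB17}. The paper~\cite{KN14} also treats integrator chains of any
length in which only the group element is measured. Its direct observer has an
autonomous error whose linearization consists of $\dim\G$ copies of a scalar
observer. The effect of noise is examined there by simulation. Later observers
for second-order and biased kinematics appear in~\cite{NGHM21},~\cite{Cha19}.

With noise, the long-run distribution of the error of invariant filters for
first-order systems is studied in~\cite{BB15}, and a Cram\'er--Rao bound for
attitude is given in~\cite{BB15b}. Classical steady-state accuracy
formulas~\cite{Far78} come from a linear single-axis model. General
approximation theorems for nonlinear filters assume small noise~\cite{Pic91}
or a prescribed separation of time scales~\cite{INPY13}.

In this paper we add white noise to the chains of~\cite{KN14} and study the
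smallest mean-square error of any causal estimator. We take $\G$ compact, so
that the boundedness assumption of~\cite{KN14} holds automatically. The main
result, Theorem~\ref{thm:torus}, reduces the long-run error under a bounded
open-loop input to an abelian problem, exactly and at every noise level. For
small noise the relevant number of scalar filters is the rank of $\G$, rather
than its dimension. Theorem~\ref{thm:velocity} shows that on a non-abelian
group, for the same inputs, no estimator has a steady-state velocity error.
Theorem~\ref{thm:inputs} finds the best input at every noise level and the
worst feedback for small noise. To our knowledge these results are new even
for $\SO(3)$ and $d=2$. They concern the optimal filter, and we do not
construct a finite-dimensional observer that attains them.

The proofs combine averaging with information theory. Averaging, in the manner
of Kato's adiabatic theorem~\cite{Kat50}, describes the system over a window
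of fixed length whose initial state is known. To reach an infinite horizon we
reveal a rounded state at the start of each window and pay for it with its
entropy. This repeats, window by window, a device used for initial conditions
in~\cite{COC99}. No stability theory for the nonlinear filter is needed.

\section{Motivation}
\label{sec:motivation}

Suppose that the $d$th derivative of a scalar signal is a known input plus
white noise of intensity $q$, and that the signal is measured in white noise
of intensity $r$. The steady-state Kalman--Bucy filter has Butterworth poles
and error variance
\begin{equation}
\label{eq:P}
P_d=c_d\,\eps^2,\qquad c_d\coloneqq\frac{1}{\sin(\pi/2d)},\qquad
\eps^2\coloneqq r\,(q/r)^{1/(2d)} .
\end{equation}
Its velocity error is bounded as well, and neither error depends on the input.

Now consider the attitude model $\dot R=R\Omega$, $\dot\Omega=u$
of~\cite{KN14}, with both noises added. Near rest it looks like three scalar
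problems, which suggests the error $3P_2$. However, the body does not stay
near rest. Once it spins faster than the filter bandwidth, disturbances across
the spin axis are averaged out by the rotation. They no longer affect the
attitude, so the attitude is easier to estimate. They no longer show in the
measurement either, so the velocity is harder to estimate. What remains is the
problem of tracking a phase on a circle~\cite{Wil74}. On a general compact
group, a maximal torus takes the place of this circle.

\section{Notation and Preliminaries}
\label{sec:notation}

Matrices carry the Frobenius norm $|\cdot|$, and $\|\cdot\|$ is an operator
norm. We write $\mmse(Z\mid\cH)\coloneqq\Ex|Z-\Ex[Z\mid\cH]|^2$. Mutual
information is $I(\cdot\,;\cdot)$, and $H$ is the entropy of a discrete
variable. The letter $C$ denotes constants that depend only on $\G$ and $d$,
unless we say otherwise. The symbol $O_\Prob$ denotes a bound in probability.

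\subsection{Compact linear Lie groups}

Let $\G\subseteq\SO(n)$ be closed and connected, with Lie algebra $\g$,
dimension $m\ge1$ and rank $\ell$. The maps $\Ad_X$ are orthogonal on $\g$ and
the maps $\ad_v$ are skew. We denote by $\Tor$ a maximal torus and by $\Cen$
the identity component of the centre. All maximal tori are conjugate.

Let $\gap(v)$ be the $(\ell+1)$st smallest singular value of $\ad_v$, with
$\gap\equiv\infty$ if $\G$ is abelian. It equals the least value of
$|\alpha(v)|$ over the roots $\alpha$ of a Cartan subalgebra containing $v$.
The element $v$ is regular if $\gap(v)>0$. In that case $\ker\ad_v$ is the Lie
algebra of a maximal torus.

\begin{lemma}
\label{lem:gap}
If $N$ is a standard Gaussian vector in $\g$, then
$\sup_{a\in\g}\Prob(\gap(a+N)\le\delta)\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
The coefficient $F(v)$ of $x^\ell$ in $\det(x-\ad_v)$ is a nonzero polynomial
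that vanishes at all non-regular elements. If $\gap(v)\le\delta$, then
projection on a root hyperplane gives a zero of $F$ within $C\delta$ of $v$.
Fix a norm on polynomials of degree at most $m$, and let $F_a$ be $F(a+\cdot)$
scaled to norm one. Then $\gap(a+N)\le\delta\le1$ implies
\[
|F_a(N)|\le C\delta(1+|N|)^m .
\]
Take any sequence $a_j$ and $\delta_j\to0$. Along a subsequence $F_{a_j}$
converges to a nonzero polynomial, which is almost surely nonzero at $N$. The
probability of the displayed event therefore tends to zero.
\end{proof}

\subsection{Information and singular values}

We use the lower semicontinuity of mutual information under convergence in
law, and the following three results.

\begin{theorem}[\cite{Dun70},~\cite{KZZ71}]
\label{thm:duncan}
Let $M$ be a random element and let $\D Y=S\,\D t+\eps\,\D V$ on $[0,T]$, with
natural filtration $\cY_t$. Suppose that $S$ is adapted to
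$\sigma(M)\vee\cY_t$, that $V$ is a standard Brownian motion for this
filtration, and that $|S|$ is bounded by a square-integrable function of $M$.
Then
\[
2\eps^2\,I(M;\cY_T)=\int_0^T\mmse(S(t)\mid\cY_t)\,\D t .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.7]{AL24}}]
\label{thm:contraction}
Let $f:\R^k\to\R^k$ be $1$-Lipschitz, and let $N$ be an isotropic Gaussian
vector independent of the random vector $S$. Then
$I(f(S);f(S)+N)\le I(S;S+N)$.
\end{theorem}

\begin{theorem}[\cite{Hor50},~{\cite[Chapter II]{GK69}}]
\label{thm:horn}
Let $K_1,\dots,K_d$ be compact operators on a Hilbert space, and let $s_i$
denote singular values in decreasing order. Then
\[
\sum_i\log\bigl(1+s_i(K_1\cdots K_d)^2\bigr)\le
\sum_i\log\bigl(1+s_i(K_1)^2\cdots s_i(K_d)^2\bigr).
\]
\end{theorem}

\section{Problem Statements}
\label{sec:problems}

Let $d\ge2$ and $q,r>0$. Consider the system
\begin{equation}
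\label{eq:system}
\begin{aligned}
\dot X&=Xx_2,\qquad \dot x_i=x_{i+1}\quad(2\le i<d),\\
\D x_d&=u\,\D t+\sqrt q\,\D W,\\
\D Y&=X\,\D t+\sqrt r\,\D V,\qquad Y(0)=0,
\end{aligned}
\end{equation}
where $X\in\G$ and $x_i,u\in\g$. The processes $W$ and $V$ are independent
standard Brownian motions in $\g$ and $\R^{n\times n}$.

\begin{assumption}
\label{ass:main}
The initial state is square integrable and independent of $(W,V)$. The input
is \emph{admissible}: it is a nonanticipative measurable functional of $Y$,
locally integrable in time for every path of $Y$.
\end{assumption}

This assumption holds throughout. An input is \emph{open-loop} if it does not
depend on $Y$. Let $M$ consist of the initial state and the whole path of $W$.
Under feedback, \eqref{eq:system} is understood in the weak sense: given $M$,
the law of $Y$ is defined by Girsanov's formula, which applies because $X$ is
bounded. Let $\cY_t$ be generated by $Y$ up to time $t$, and $\cF_t$ by the
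initial state and $(W,Y)$ up to time $t$. Define
\[
\cE(t)\coloneqq\mmse(X(t)\mid\cY_t),\qquad
\overline\cE(u)\coloneqq\limsup_{T\to\infty}\frac1T\int_0^T\cE(t)\,\D t .
\]
The estimate may be any matrix. Requiring it to lie in $\G$ costs at most a
factor of two, as a sample from the conditional law shows.

\begin{problem}
\label{prob:open}
For a bounded open-loop input, find the long-run value of $\cE$, and decide
whether $x_2$ can be estimated with bounded error.
\end{problem}

\begin{problem}
\label{prob:inputs}
Find the infimum and the supremum of $\overline\cE(u)$ over admissible inputs.
\end{problem}

Multiplying time by $(q/r)^{1/(2d)}$, and rescaling $x_i$, $u$ and $Y$
accordingly, turns both intensities into the number $\eps^2$ of~\eqref{eq:P}.
We therefore take $q=r=\eps^2$ from now on. We write
\[
x_2=\omega+b,\qquad z\coloneqq(b,\dot b,\dots,b^{(d-2)}),
\]
where $\omega$ is the $(d-1)$-fold integral of $u$ from time zero. The
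estimator knows $\omega$, while $b$ is a function of $M$ that does not depend
on the input.

\section{Main results}
\label{sec:results}

For a torus $\A\subseteq\G$, let $\cE_\A(t)$ be the error $\cE(t)$
of~\eqref{eq:system} with $\G$ replaced by $\A$, with $u=0$ and with initial
state $(I_n,0,\dots,0)$. Conjugate tori give the same function. We show in
Lemma~\ref{lem:abelian} that $\cE_\A(t)$ increases to a limit $\cE_\A^\infty$,
and that
\begin{equation}
\label{eq:abelian}
\cE_\A^\infty\le(\dim\A)\,P_d,\qquad
\lim_{\eps\to0}\cE_\A^\infty/P_d=\dim\A .
\end{equation}

\subsection{Bounded open-loop inputs}

The first two theorems solve Problem~\ref{prob:open}.

\begin{theorem}
\label{thm:torus}
For every $\eps>0$ and every bounded open-loop input,
\[
\liminf_{t\to\infty}\cE(t)
=\lim_{T\to\infty}\frac1T\int_0^T\cE(t)\,\D t=\cE_\Tor^\infty\le\ell\,P_d .
\]
If $u=0$, then $\cE(t)\to\cE_\Tor^\infty$.
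\end{theorem}

\begin{theorem}
\label{thm:velocity}
Let $\G$ be non-abelian, let $\eps>0$, and let $u$ be a bounded open-loop
input. For any $\cY_t$-measurable estimates $\hat x_2(t)$, the error
$|x_2(t)-\hat x_2(t)|$ tends to infinity in probability. If $u=0$, there is
$c>0$, independent of the estimates, such that for all large $t$
\[
\Ex|x_2(t)-\hat x_2(t)|^2\ge c\,t^{(2d-3)^2/(2d-2)} .
\]
\end{theorem}

\subsection{Arbitrary inputs}

The next theorem gives the infimum in Problem~\ref{prob:inputs} at every noise
level, and the supremum to leading order for small noise.

\begin{theorem}
\label{thm:inputs}
Let $u$ range over all admissible inputs.
\begin{itemize}
\item[(a)] For every $\eps>0$, $\min_u\overline\cE(u)=\cE_\Cen^\infty$, and a
  smooth open-loop input attains the minimum. The minimum is zero if $\G$ is
  semisimple.
\item[(b)] $\displaystyle\lim_{\eps\to0}\,\sup_u\overline\cE(u)/P_d=m$.
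\item[(c)] For every $\eps>0$,
  $\sup_u\overline\cE(u)\le m\,P_d\,(1+c_{d-1})/c_d$.
\end{itemize}
\end{theorem}

The inputs constructed for (a) and (b) use arbitrarily fast rotations and are
in general unbounded. The factor $(1+c_{d-1})/c_d$ equals $\sqrt2$ for $d=2$,
is less than $1.21$ for $d=3$, and tends to one as $d\to\infty$.

\section{Estimation Error Functions}
\label{sec:errors}

This section bounds $\cE$ on both sides by errors over windows $[t,t+\tau]$,
$\tau\ge1$, at whose start the state is known or almost known.

\begin{definition}
A window carries a $\sigma$-field $\cH$, an accuracy $\eta$, and an
$\cH$-measurable point $(\bar X,\bar z)\in\G\times\g^{d-1}$ within distance
$\eps\eta$ of $(X(t),z(t))$. We use two kinds.
\begin{itemize}
\item An \emph{exact} window has $\cH=\cF_t$ and $\eta=0$.
\item A \emph{rounded} window has $t=k\tau$ and $\eta=e^{-\sqrt\tau}$. Fix a
  maximal $\eps\eta$-separated subset of $\G\times\g^{d-1}$, and let $\zeta_j$
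  be its nearest point to $(X(j\tau),z(j\tau))$, with ties broken by a fixed
  order. Then $(\bar X,\bar z)=\zeta_k$ and
  $\cH=\cH_k\coloneqq\cY_{k\tau}\vee\sigma(\zeta_0,\dots,\zeta_k)$.
\end{itemize}
\end{definition}

For $0\le s\le\tau$, define the nominal motion by
\[
v(s)\coloneqq\omega(t+s)+\sum_{j=0}^{d-2}\bar z_j\frac{s^j}{j!},\qquad
\dot\Phi=\Phi v,\quad\Phi(0)=I_n,\qquad U\coloneqq\Ad_\Phi .
\]
These quantities are adapted to $\cH\vee\cY_{t+s}$. The new disturbance is
\[
\xi(s)\coloneqq\int_0^s\frac{(s-a)^{d-2}}{(d-2)!}\,\D W(t+a),\qquad
B\coloneqq\int_0^\tau|\xi(s)|\,\D s .
\]
It is independent of $\cF_t$, and $(\Ex B^4)^{1/4}\le C\tau^{d-1/2}$. Define
the invariant error $E$, and its scaled version $Z$, by
\[
X(t+s)=\bar X\,E(s)\,\Phi(s),\qquad E=I_n+\eps Z .
\]
Differentiation gives
\begin{equation}
\label{eq:error}
\dot E=E\,U(\eps\xi+\rho),\qquad|E(0)-I_n|\le\eps\eta,\qquad
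|\rho|\le C\eps\eta\,\tau^{d-2},
\end{equation}
where the polynomial $\rho$ is caused by rounding. The \emph{window error} is
\[
w(s)\coloneqq\mmse(Z(s)\mid\cH\vee\cY_{t+s})
=\eps^{-2}\mmse(X(t+s)\mid\cH\vee\cY_{t+s}).
\]

\begin{proposition}
\label{prop:windows}
On an exact window, $\cE(t+s)\ge\eps^2w(s)$. If $w_k$ is the error of the
$k$th rounded window, then for every $N\ge1$
\begin{equation}
\label{eq:upper}
\frac1{\eps^2}\int_0^{N\tau}\cE\le\sum_{k=0}^{N-1}\int_0^\tau w_k
+CN\sqrt\tau+C\log\Bigl(2+\frac{1+\Ex|z(0)|}{\eps}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
The first claim holds because extra information cannot increase the error. For
the second, put $\cH_k^-\coloneqq\cY_{k\tau}\vee\sigma(\zeta_j:j<k)$. The
chain rule gives
\[
I(M;\cY_{N\tau})\le\sum_{k=0}^{N-1}
\Bigl(H(\zeta_k\mid\cH_k^-)+I(M;\cY_{(k+1)\tau}\mid\cH_k)\Bigr).
\]
By Theorem~\ref{thm:duncan}, the left side is half the left side
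of~\eqref{eq:upper}. The increments of $V$ after $k\tau$ are independent of
$\sigma(M)\vee\cH_k$. The same theorem therefore applies conditionally on
$\cH_k$, and the last term equals $\frac12\int_0^\tau w_k$.

It remains to bound the entropies. Let $\zeta$ take values in an $h$-separated
subset of a Euclidean space of dimension $D$, and let $a$ be any point. The
weights $(1+|\zeta-a|/h)^{-D-1}$ have a sum bounded in terms of $D$. The
inequalities of Gibbs and Jensen then give
\[
H(\zeta)\le C\log\bigl(2+\Ex|\zeta-a|/h\bigr).
\]
For $k\ge1$, apply this conditionally on $\cH_k^-$, with $h=\eps\eta$ and with
$a$ the nominal prediction of $(X,z)$ at the end of the previous window.
By~\eqref{eq:error}, $\Ex|\zeta_k-a|\le C\eps\tau^d$. Hence
$H(\zeta_k\mid\cH_k^-)\le C\sqrt\tau$. For $k=0$, take $a=0$.
\end{proof}

We next replace $Z$ by a simpler signal. A \emph{model} on a window is a
process $Z'(s)$, adapted to $\cF_{t+s}$, such that $|Z'|\le B$. Let $\Prob'$
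be the law obtained by changing the drift of $Y$ on the window to
$\bar X(I_n+\eps Z')\Phi$. This leaves the law on $\sigma(M)\vee\cF_t$
unchanged. Let $w'(s)$ be $\mmse(Z'(s)\mid\cH\vee\cY_{t+s})$ under $\Prob'$.

\begin{lemma}
\label{lem:model}
If $\Ex\sup_s|Z-Z'|^2\le\delta^2$, then $\Prob$ and $\Prob'$ differ by at most
$\delta\sqrt\tau$ in total variation, and for all $s\in[0,\tau]$
\[
\bigl|\sqrt{w(s)}-\sqrt{w'(s)}\bigr|\le\delta+C\tau^d\delta^{1/4}.
\]
\end{lemma}
\begin{proof}
Since $\bar X$ and $\Phi$ are orthogonal, the relative entropy of $\Prob$ with
respect to $\Prob'$ is $\frac12\Ex\int_0^\tau|Z-Z'|^2$. Pinsker's inequality
gives the first claim.

The square root of $\mmse$ is $1$-Lipschitz in $L^2$. Replacing $Z(s)$ by
$Z'(s)$ changes it by at most $\delta$. Replacing $Z'(s)$ by zero where
$|Z'(s)|>R$ changes it by at most $(\Ex B^4)^{1/2}/R$, under either law. For
the truncated variable the optimal estimates have norm at most $R$, so the two
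errors differ by at most $4R^2\delta\sqrt\tau$. Now take
$R=(\Ex B^4)^{1/4}(\delta\sqrt\tau)^{-1/4}$.
\end{proof}

Let $p(s)$ be the error variance of the scalar problem of
Section~\ref{sec:motivation} with unit intensities and known initial state. It
increases to $c_d$.

\begin{lemma}
\label{lem:abelian}
For every torus $\A$, the function $\cE_\A$ is nondecreasing, and its limit
satisfies~\eqref{eq:abelian}.
\end{lemma}
\begin{proof}
On $\A$ we have $U=I$, so $E(s)=\exp(\eps\theta(s))$ on every exact window,
where $\theta(s)=\int_0^s\xi$. The window error is $\eps^{-2}\cE_\A(s)$.
Proposition~\ref{prop:windows} gives $\cE_\A(t+s)\ge\cE_\A(s)$.

The map $f\mapsto\exp f$ is $1$-Lipschitz from $L^2$ paths in the Lie algebra
of $\A$ to $L^2$ paths of matrices. Compose it on both sides with finite-rank
orthogonal projections, pad with zero coordinates, and apply
Theorem~\ref{thm:contraction}. As the projections increase, lower
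semicontinuity shows that the signal $\exp(\eps\theta)$ yields no more mutual
information than the signal $\eps\theta$. By Theorem~\ref{thm:duncan},
\[
\int_0^\tau\cE_\A\le\eps^2(\dim\A)\int_0^\tau p\le\tau(\dim\A)P_d .
\]
Monotonicity now gives the inequality in~\eqref{eq:abelian}. Finally,
$|Z-\theta|\le\eps B^2$, so Lemma~\ref{lem:model} gives
$\eps^{-2}\cE_\A(\tau)\to(\dim\A)\,p(\tau)$ as $\eps\to0$. Letting
$\tau\to\infty$ proves the limit in~\eqref{eq:abelian}.
\end{proof}

\section{Differential Equations on Matrices}
\label{sec:ODE}

We study the error equation~\eqref{eq:error} under fast rotation and under
small noise. We then treat a first-order equation needed for
Theorem~\ref{thm:inputs}(c).

\subsection{Fast rotation}

For a linear map $\Pi$ on $\g$, put
$\Delta(U,\Pi)\coloneqq\sup_{s\le\tau}\|\int_0^s(U-\Pi)\|$.

\begin{lemma}
\label{lem:ode}
Let $\dot E_1=E_1a_1$ and $\dot E_2=E_2a_2$ in $\G$ on $[0,\tau]$.
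\begin{itemize}
\item[(a)] $|E_1-E_2|\le|E_1(0)-E_2(0)|+\int_0^\tau|a_1-a_2|$.
\item[(b)] If $E_1(0)=E_2(0)$, then
  $|E_1-E_2|\le\bigl(1+\int_0^\tau(|a_1|+|a_2|)\bigr)
  \sup_s|\int_0^s(a_1-a_2)|$.
\item[(c)] Let $\Pi$ be the orthogonal projection on an abelian subalgebra,
  let $U(s)$ be orthogonal, and let $f$ be continuous. If $a_1=Uf$ and
  $E_1(0)=I_n$, then $\sup_s|E_1(s)-\exp\int_0^s\Pi f|\to0$ as
  $\Delta(U,\Pi)\to0$. The convergence is uniform in $U$ and $\Pi$, and for
  $f$ in a compact set of continuous paths.
\end{itemize}
\end{lemma}
\begin{proof}
The derivative of $E_1E_2^{-1}$ is $E_1(a_1-a_2)E_2^{-1}$. Integration gives
(a), and integration by parts gives (b). For (c), use (b) with $a_2=\Pi f$.
For smooth $f$, integration by parts bounds $\int_0^s(U-\Pi)f$ by a multiple
of $\Delta(U,\Pi)$. The general case follows by uniform approximation.
\end{proof}

The next lemma is a form of the adiabatic theorem~\cite{Kat50}. It requires no
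upper bound on $|v|$.

\begin{lemma}
\label{lem:adiabatic}
Suppose that $|\dot v|\le L$ and $\gap(v)\ge\gamma\ge1$ on $[0,\tau]$, where
$\tau\ge1$. Let $\dot U=U\ad_v$ with $U(0)=I$, and let $\Pi(s)$ be the
orthogonal projection on $\ker\ad_{v(s)}$. Then
$\Delta(U,\Pi(0))\le C(1+\tau^2L)/\gamma$.
\end{lemma}
\begin{proof}
Put $A=\ad_v$, and let $Q$ be its pseudo-inverse. Since $A$ is skew and has
constant rank,
\[
\dot\Pi=-Q\dot A\Pi-\Pi\dot AQ,\qquad
\dot Q=-Q\dot AQ+Q^2\dot A\Pi+\Pi\dot AQ^2 .
\]
Thus $\|Q\|\le1/\gamma$ and $\|\dot\Pi\|,\|\dot Q\|\le CL/\gamma$. The
derivative of $U\Pi$ is $U\dot\Pi$, so $\|U\Pi-\Pi(0)\|\le C\tau L/\gamma$.
Also $U(I-\Pi)=\dot UQ$, and integration by parts gives
$\|\int_0^sU(I-\Pi)\|\le(2+C\tau L)/\gamma$. Adding the two contributions
proves the claim.
\end{proof}

\subsection{Small noise}

The \emph{linear model} on a window is $Z'(s)\coloneqq\int_0^sU\xi$. Remove
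the rounding terms from~\eqref{eq:error} by Lemma~\ref{lem:ode}(a). The
resulting solution stays within $\eps B$ of $I_n$, and one integration gives
\begin{equation}
\label{eq:linear}
|Z-Z'|\le C\eta\,\tau^{d-1}+\eps B^2 .
\end{equation}
This bound does not depend on the input or on the speed. The next lemma shows
that, up to a logarithmic term, no motion is worse than rest for the linear
model.

\begin{lemma}
\label{lem:linear}
For every admissible input and every window, the linear model satisfies
\[
\int_0^\tau w'\le m\,c_d\,\tau+C\log(2\tau).
\]
\end{lemma}
\begin{proof}
Fix the data in $\cH$ and the path of $Y$ up to time $t+s$. This fixes $U$ on
$[0,s]$. Under $\Prob'$, the log-likelihood of $\xi$ is an affine functional of
$\xi$ minus $\frac12\int_0^s|Z'|^2$. By Bayes' formula the conditional law of
$\xi$ is Gaussian, and its covariance is the same as if this $U$ had been
fixed in advance. It is therefore enough to prove the bound for deterministic
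$U$.

Let $J$ be the integration operator on $L^2([0,\tau];\g)$. The covariance
operator of $Z'$ is $KK^*$, where $K=(JU)J^{d-1}$.
Theorem~\ref{thm:duncan} and the formula for Gaussian mutual information give
$\int_0^\tau w'=\sum_i\log(1+s_i(K)^2)$. Multiplication by $U$ is orthogonal,
so $JU$ has the same singular values as $J$. These are
$\tau/(\pi(i-\frac12))$, $i\ge1$, each with multiplicity $m$. By
Theorem~\ref{thm:horn},
\[
\int_0^\tau w'\le m\sum_{i\ge1}
\log\Bigl(1+\Bigl(\frac{\tau}{\pi(i-\frac12)}\Bigr)^{2d}\Bigr)
\le C\log(2\tau)+\frac{m\tau}{\pi}\int_0^\infty\log(1+\nu^{-2d})\,\D\nu .
\]
The last integral equals $\pi c_d$.
\end{proof}

\subsection{Brownian motion on the group}

The proof of the following lemma combines the entropy balance of Mayer-Wolf
and Zakai~\cite{MZ84} with the curvature calculation of Bakry and
\'Emery~\cite{BE85}.

\begin{lemma}
\label{lem:first}
Let $K$ be a Brownian motion on $\G$ whose generator is $\eps^2/2$ times the
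Laplacian. If $K$ is observed in independent white noise of intensity
$\eps^2$, its long-run average filtering error is at most $m\eps^2$.
\end{lemma}
\begin{proof}
Left multiplication by an unknown independent Haar element can only increase
the error, so let $K(0)$ have the Haar law. Divide $[0,T]$ into steps of
length $h$, and hold the signal constant on each step. This amounts to
observing $K(jh)$, for $jh<T$, in Gaussian noise of variance $\eps^2/h$.

Let $\pi_t$ be the conditional density of $K(t)$ with respect to normalized
Haar measure. It is smooth and positive. Put $S=\int\pi\log\pi$ and
$F=\int|\nabla\pi|^2/\pi$, both of which start at zero. Between observations
$\pi$ solves the heat equation. The metric is bi-invariant, so its Ricci
curvature is nonnegative, and Bochner's formula gives
\[
\dot S=-\tfrac12\eps^2F,\qquad
\dot F\le-\eps^2\int\pi\,|\nabla^2\log\pi|^2\le-\eps^2F^2/m .
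\]
At an observation, $\Ex S$ increases by the conditional mutual information of
that observation. The score $\nabla\log\pi$ gains a Gaussian term that is
centred given the state and the past, so $\Ex F$ increases by $mh/\eps^2$.
Continue the heat flow until time $T+1$. Then
$\int_0^{T+1}\Ex F^2\le m^2T/\eps^4$, and the total mutual information is
\[
\Ex S(T+1)+\tfrac12\eps^2\int_0^{T+1}\Ex F\le C_\eps+\tfrac12m(T+1).
\]
Here $C_\eps$ is the logarithm of the maximum of the transition density at
time one. Let $h\to0$, and use lower semicontinuity and
Theorem~\ref{thm:duncan}.
\end{proof}

\section{Long-Run Estimation Errors}
\label{sec:proofs}

We now prove the theorems of Section~\ref{sec:results}. The next proposition
turns averaging on windows into a long-run statement.

\begin{proposition}
\label{prop:transfer}
Let $u$ be open-loop and let $\A\subseteq\G$ be a torus. Suppose that each
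window carries an $\cH$-measurable orthogonal projection $\Pi$ on the Lie
algebra of a conjugate of $\A$. Suppose that $\Delta(U,\Pi)\to0$ in
probability as $t\to\infty$, for each fixed $\tau$ and both kinds of window.
Then
\[
\liminf_{t\to\infty}\cE(t)=\lim_{T\to\infty}\frac1T\int_0^T\cE=\cE_\A^\infty .
\]
\end{proposition}
\begin{proof}
Use the model defined by
\begin{equation}
\label{eq:torusmodel}
I_n+\eps Z'(s)=\exp\Bigl(\eps\int_0^s\Pi\xi\Bigr).
\end{equation}
Given $\cH$, the matrices $\bar X$ and $\Phi$ are deterministic and can be
removed from the observation. Hence $\eps^2w'=\cE_\A$.
By~\eqref{eq:error}, Lemma~\ref{lem:ode}(a),(c) and bounded convergence,
\[
\limsup_{t\to\infty}\Ex\sup_s|Z-Z'|^2\le C\eta^2\tau^{2d}.
\]
For exact windows $\eta=0$. Lemma~\ref{lem:model} and
Proposition~\ref{prop:windows} then give $\liminf_t\cE(t)\ge\cE_\A(\tau)$. For
rounded windows they give
\begin{equation}
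\label{eq:transfer}
\overline\cE(u)\le
\Bigl(\sqrt{\cE_\A^\infty}+C\eps\,\tau^{2d}e^{-\sqrt\tau/4}\Bigr)^2
+C\eps^2\tau^{-1/2}.
\end{equation}
Let $\tau\to\infty$ in both inequalities.
\end{proof}

\subsection{Bounded open-loop inputs}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Fix $\tau$. Let $\Pi$ project on $\ker\ad_{v(0)}$ if $v(0)$ is regular, and on
the Lie algebra of $\Tor$ otherwise. If $\G$ is abelian, then $U=\Pi=I$.
Suppose that it is not.

Given $z(0)$, the vector $x_2(t)$ is Gaussian with isotropic covariance and
standard deviation proportional to $t^{d-3/2}$. The function $\gap$ is
homogeneous and Lipschitz, and $|v(0)-x_2(t)|\le\eps$. By Lemma~\ref{lem:gap},
$\gap(v(0))\ge2t^{d-7/4}$ with probability tending to one. On the other hand,
$\dot\omega=O(t^{d-2})$ because $u$ is bounded, and
$\bar z_j=O_\Prob(t^{d-5/2})$ for $j\ge1$. Hence
$\sup_s|\dot v|=O_\Prob(t^{d-2})$. With probability tending to one,
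$\gap(v)\ge t^{d-7/4}$ on the whole window. Lemma~\ref{lem:adiabatic} gives
$\Delta(U,\Pi)=O_\Prob(t^{-1/4})$. Proposition~\ref{prop:transfer}
and~\eqref{eq:abelian} prove the first claim.

Now let $u=0$. We must show that $\limsup\cE(t)\le\cE_\Tor^\infty$.
Multiplying $X(0)$ on the left by an unknown independent Haar element can only
increase $\cE$. We may thus assume that $X(a)$ is Haar distributed and
independent of $z(a)$ for every $a$. Let $f(a,s)$ be the least error in
estimating $X(a+s)$ from the increments of $Y$ on $[a,a+s]$. It depends on $a$
only through the law of $z(a)$.

Put $S=\tau\lfloor\sqrt t\rfloor$, and divide the $j$th component of $z(t-s)$
by $t^{d-3/2-j}$. Given $z(0)$, the result is Gaussian. Its mean tends to zero
and its covariance tends to a fixed positive definite matrix, uniformly for
$0\le s\le S$. The laws of $z(t-s)$ and $z(t)$ therefore approach each other
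in total variation. Since the loss is bounded, $f(t-s,s)=f(t,s)+o(1)$
uniformly in $s\le S$. Hence
\[
\cE(t)\le\frac1S\int_0^Sf(t-s,s)\,\D s=\frac1S\int_0^Sf(t,s)\,\D s+o(1).
\]
Apply~\eqref{eq:upper} to the system restarted at time $t$. Its last term is
$O(\log t)=o(S)$. All its windows start at time $t$ or later, so the averaging
estimate above applies to them. Thus $\limsup\cE(t)$ is at most the right side
of~\eqref{eq:transfer} with $\A=\Tor$. Let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:velocity}]
Use an exact window and the model~\eqref{eq:torusmodel}, with $\Pi$ as in the
previous proof. By Lemma~\ref{lem:model}, $\Prob$ and $\Prob'$ approach each
other in total variation as $t\to\infty$. Under $\Prob'$, the observation
depends on $\xi$ only through $\Pi\xi$. Given $\cH\vee\cY_{t+\tau}$, the
vector $(I-\Pi)\xi(\tau)$ is therefore Gaussian and isotropic in dimension
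$m-\ell\ge1$, with variance proportional to $\tau^{2d-3}$. Since
$x_2(t+\tau)=v(\tau)+\eps\xi(\tau)$, for every $R$ we obtain
\[
\limsup_{t\to\infty}\Prob\bigl(|x_2(t)-\hat x_2(t)|\le R\bigr)
\le CR\,\eps^{-1}\tau^{3/2-d}.
\]
Letting $\tau\to\infty$ proves the first claim.

For the rate, let $u=0$. Constants may now depend on $\eps$ and on the initial
law. Fix a non-central unit vector $a\in\g$ and $\kappa\in(0,1)$, and put
\[
\tau=t^{(2d-3)/(2d-2)},\qquad
\varphi(s)=\kappa\,\tau^{-1/2}\bigl((s-t+\tau)_+/\tau\bigr)^{d+1}.
\]
On $[0,t]$, consider the motion $\tilde X=X\exp(\varphi a)$. Its velocity is
$\tilde x_2=e^{-\varphi\ad_a}x_2+\dot\varphi a$. Leibniz' rule gives
$\D\tilde x_d=\beta\,\D s+\eps\,\D\tilde W$, where
$\tilde W=\int e^{-\varphi\ad_a}\D W$ is a Brownian motion. The drift $\beta$
vanishes before $t-\tau$ and satisfies
\[
|\beta|\le C\kappa\,\tau^{-1/2}
\Bigl(1+\sum_{j=1}^{d-1}\tau^{-j}|x_{d+1-j}|\Bigr).
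\]
Since $\Ex|x_{d+1-j}|^2\le Ct^{2j-1}\le C\tau^{2j}$, we have
$\Ex\int_0^t|\beta|^2\le C\kappa^2$. Also $\int_0^t|X-\tilde X|^2\le C\kappa^2$.

Thus $(\tilde X,Y)$ solves~\eqref{eq:system} from the same initial state, with
drifts of mean energy $O(\kappa^2)$ added to the two Brownian motions. Its law
has relative entropy $O(\kappa^2)$ with respect to that of $(X,Y)$. Fix
$\kappa$ so that these laws are within $1/4$ in total variation.

Let $R=c\,t^{d-3/2}\tau^{-1/2}$. Since $\ad_a\ne0$ and $x_2(t)$ is
conditionally Gaussian, for small $c$ and large $t$ we have
$\Prob(|\tilde x_2(t)-x_2(t)|\le2R)\le1/4$. At time $t$ it follows that
\[
2\,\Prob(|x_2-\hat x_2|\le R)\le
\Prob(|x_2-\hat x_2|\le R)+\Prob(|\tilde x_2-\hat x_2|\le R)+\tfrac14
\le\tfrac32 .
\]
Hence the mean-square error is at least $R^2/4$, which is the stated rate.
\end{proof}

\subsection{Arbitrary inputs}

\subsubsection{The best input}

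The construction below is the group averaging used in dynamical
decoupling~\cite{VKL99}.

\begin{proof}[Proof of Theorem~\ref{thm:inputs}(a)]
Let $\Pi$ be the orthogonal projection on the centre of $\g$. For any
admissible input, reveal the initial state and the path of $(I-\Pi)W$. With
$\xi$ defined from time zero,
\[
X(s)=X(0)\exp\Bigl(\eps\int_0^s\Pi\xi\Bigr)\Psi(s),
\]
where $\Psi(s)\in\G$ is determined by the revealed data and $\cY_s$. The
likelihood of $\Pi\xi$ depends on $Y$ only through
$Y^\sharp=\int X(0)^{-1}\,\D Y\,\Psi^{-1}$. By L\'evy's characterization, the
noise in $Y^\sharp$ is Brownian and independent of $M$. Thus
$(\Pi\xi,Y^\sharp)$ is the filtering problem on $\Cen$, and
$\cE(s)\ge\cE_\Cen(s)$.

We now construct an input that attains this bound. The Haar mean of $\Ad$ is
$\Pi$. Since $\G$ is connected, this mean can be approximated by the mean along
a smooth loop that dwells at finitely many points. Traversing such a loop many
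times makes the partial integrals small as well. Hence there is a smooth curve
$\Psi:[0,\infty)\to\G$, equal to $I_n$ near each integer, such that
\[
\Bigl\|\int_j^s(\Ad_\Psi-\Pi)\Bigr\|\le e^{-j}\qquad
(j\le s\le j+1,\ j=0,1,\dots).
\]
Take $\omega=\Psi^{-1}\dot\Psi$ and $u=\omega^{(d-1)}$.

On a window, write $\Phi=K\Psi_t$ with $\Psi_t(s)=\Psi(t)^{-1}\Psi(t+s)$, and
put $U_0=\Ad_{\Psi_t}$. Then $\Delta(U_0,\Pi)\le Ce^{-t}$ and
$\dot K=K\,U_0\bar b$, where $\bar b(s)=\sum_j\bar z_js^j/j!$. The
coefficients of $\bar b$ are $O_\Prob(t^d)$. By integration by parts and
Lemma~\ref{lem:ode}(b), $K$ is within $O_\Prob(t^{2d}e^{-t})$ of the central
element $\exp\int_0^s\Pi\bar b$. Since $U=\Ad_KU_0$, we get
$\Delta(U,\Pi)\to0$ in probability. Apply Proposition~\ref{prop:transfer} with
$\A=\Cen$.
\end{proof}

\subsubsection{The worst input}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}(b)]
Use the linear model on rounded windows. By~\eqref{eq:linear},
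Lemmas~\ref{lem:model} and~\ref{lem:linear}, and~\eqref{eq:upper},
\[
\limsup_{\eps\to0}\,\sup_u\frac{\overline\cE(u)}{\eps^2}\le
\Bigl(\sqrt{m\,c_d+C\tau^{-1}\log(2\tau)}+C\tau^{2d}e^{-\sqrt\tau/4}\Bigr)^2
+C\tau^{-1/2}.
\]
Letting $\tau\to\infty$ gives the upper bound. For the lower bound we
construct a feedback that identifies $z$ by spinning about several axes, and
then holds the system near rest.

\emph{The feedback.} Fix $\tau$ and a basis $v_1,\dots,v_m$ of $\g$ consisting
of regular elements. Let $\Pi_j$ be the orthogonal projection on
$\ker\ad_{v_j}$. Divide time into cycles of length $\tau+2m+1$. Each cycle has
$m$ probing intervals of length one, followed by a resting interval of length
$\tau$. Each of these is preceded by a unit interval on which $\omega$ is
interpolated by a polynomial, so that $\omega$ is of class $C^{d-2}$.

On the $j$th probing interval $[a,a+1]$, take $\omega=Lv_j$. The matrix
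$K(s)=X(a)^{-1}X(a+s)\exp(-sLv_j)$ solves
$\dot K=K\,e^{sL\ad_{v_j}}b(a+s)$, and the law of $b$ does not depend on the
input. By Lemmas~\ref{lem:adiabatic} and~\ref{lem:ode}(c), we can choose a
deterministic $L$ for this interval such that
\begin{equation}
\label{eq:probe}
\Ex\sup_{s\le1}|K(s)-\exp\theta(s)|^2\le\eps,\qquad
\theta(s)\coloneqq\int_a^{a+s}\Pi_jb .
\end{equation}
Let $t_*$ be the end of the last probing interval of the cycle. Choose a
$\cY_{t_*}$-measurable $\hat z$ that minimizes
$\Ex\min(1,|z(t_*)-\hat z|)$ to within $\eps$. On the resting interval take
$\omega(t)=-\sum_i\hat z_i(t-t_*)^i/i!$. Cycle by cycle, this defines an
admissible input.

\emph{Identification of $z$.} Call a cycle good if the integral of $\cE$ over
it is at most $\eps$. Consider any sequence $\eps\to0$, with one good cycle
for each $\eps$. All limits below are in probability.

Let $\tilde M$ be a conditionally independent copy of $M$ given $\cY_{t_*}$.
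Mark with a tilde the quantities computed from $\tilde M$ with the same input.
Then $\Ex|X(t)-\tilde X(t)|^2\le2\cE(t)$ for $t\le t_*$,
and~\eqref{eq:probe} holds for both copies. On the $j$th probing interval it
follows that
\[
\int_0^1\bigl|\exp(\theta-\tilde\theta)-X(a)^{-1}\tilde X(a)\bigr|^2\,\D s\to0 .
\]
The matrices in $\ker\ad_{v_j}$ have a common unitary diagonalization. Their
eigenvalues are $i\chi(\cdot)$ for real linear forms $\chi$ that span the dual
of this subalgebra. For each $\chi$, the last display implies
$|\int_0^1e^{i\chi(\theta-\tilde\theta)}\,\D s|\to1$.

Up to $O_\Prob(\eps)$, the function $\theta-\tilde\theta$ is a polynomial of
degree less than $d$ that vanishes at zero. Its derivatives at zero are the
components of $\Pi_j(z-\tilde z)(a)$. For a real polynomial $f$ of this form,
$|\int_0^1e^{if}|<1$ unless $f=0$. Moreover, $\int_0^1e^{if}\to0$ as the norm
of $f$ tends to infinity, by van der Corput's lemma~\cite[Chapter
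VIII]{Ste93}. Therefore $\Pi_j(z-\tilde z)(a)\to0$. The same holds at $t_*$,
since $t_*-a$ is bounded and the intervening noise is $O_\Prob(\eps)$. The
$\Pi_j$ have no common kernel, so $(z-\tilde z)(t_*)\to0$. As $\tilde z(t_*)$
is a randomized estimate based on $\cY_{t_*}$, the choice of $\hat z$ gives
$z(t_*)-\hat z\to0$.

\emph{The error at rest.} Regard the resting interval as an exact window. Then
$v\to0$ and $U\to I$ uniformly. By~\eqref{eq:linear}, the model
$Z'=\int_0^s\xi$ satisfies $\Ex\sup_s|Z-Z'|^2\to0$. Its error is $w'=m\,p$.
By Lemma~\ref{lem:model} and Proposition~\ref{prop:windows}, the integral of
$\cE$ over the cycle is at least
\[
\eps^2\Bigl(m\int_0^\tau p-o(1)\Bigr).
\]
The sequence was arbitrary, so this bound is uniform over good cycles. For
small $\eps$ it holds trivially over all other cycles. Hence
\[
\liminf_{\eps\to0}\,\sup_u\frac{\overline\cE(u)}{\eps^2}\ge
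\frac{m}{\tau+2m+1}\int_0^\tau p ,
\]
and the right side tends to $m\,c_d$ as $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}(c)]
Give the estimator a fictitious rate sensor $\D Y_2=b\,\D t+\eps\,\D V_2$,
where $V_2$ is an independent Brownian motion in $\g$. Let $\cY_t^+$ be the
filtration of $(Y,Y_2)$. Since $I(M;\cY_T)\le I(M;\cY_T^+)$,
Theorem~\ref{thm:duncan} gives
\[
\int_0^T\cE\le\int_0^T\mmse(X(t)\mid\cY_t^+)\,\D t
+\int_0^T\mmse(b(t)\mid\cY_t^+)\,\D t .
\]
The Kalman filter for $b$ based on $Y_2$ bounds the long-run average of the
last integrand by $m\,c_{d-1}\eps^2$.

For the first integrand we use the right-invariant error, whose independence
of the velocity is the basis of the passive observer of~\cite{KN14}. Solve the
Stratonovich equation $\D\Psi=\Psi\circ(\omega\,\D t+\D Y_2)$, $\Psi(0)=I_n$,
and put $K=X\Psi^{-1}$. Then
\[
\D K=-\eps K\circ\D V_2^\sharp,\qquad
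\D Y\,\Psi^{-1}=K\,\D t+\eps\,\D V^\sharp,
\]
where $V_2^\sharp=\int\Ad_\Psi\D V_2$ and $V^\sharp=\int\D V\,\Psi^{-1}$. The
It\^o and Stratonovich forms of $V_2^\sharp$ agree, because $[a,a]=0$ for each
basis vector $a$. By L\'evy's characterization, $V_2^\sharp$ and $V^\sharp$
are independent standard Brownian motions, whatever the input. Since $\Psi$ is
adapted to $\cY^+_t$, Lemma~\ref{lem:first} bounds the long-run average of the
first integrand by $m\eps^2$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Attitude estimation on $\SO(3)$}

Here $m=3$, $\ell=1$, and the centre is trivial. The problem on $\Tor$ is to
track the signal $\sqrt2(\cos\phi,\sin\phi)$ in white noise of intensity $r$,
where $\phi^{(d)}$ is white noise of intensity $q/2$. By
Theorem~\ref{thm:torus}, a rigid body with a bounded open-loop input has
exactly the long-run error of this phase tracker.

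For $d=2$ that error is at most $P_2=\sqrt2\,q^{1/4}r^{3/4}$ at every noise
level, which is one third of the linear prediction. With $u=0$, the
mean-square angular velocity error grows at least like $\sqrt t$. For small
noise, a feedback that holds the body near rest most of the time raises the
attitude error to nearly $3P_2$. On $\SO(n)$, $n\ge3$, the corresponding
small-noise factors are $\lfloor n/2\rfloor$ and $n(n-1)/2$.

The same reduction holds over a fixed horizon for a body with a large known
spin. Take $d=2$, $u=0$ and a known initial state with $x_2(0)=Lv$, $v\ne0$.
Lemmas~\ref{lem:adiabatic}, \ref{lem:ode} and~\ref{lem:model} give
$\cE(t)\to\cE_\Tor(t)$ for each $t$ as $L\to\infty$.

\subsection{The passive observer at high speed}

Fast rotation also affects observers with fixed gains. The passive partial
state observer of~\cite{KN14} has gains $a_0,\dots,a_{d-1}$ such that
$h(s)=s^d+a_{d-1}s^{d-1}+\dots+a_0$ is Hurwitz. It is conjectured there to
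converge locally and exponentially whenever the trajectories $X$ are bounded.

Take a noise-free steady spin $x_2=v$ on $\SO(3)$. The error equations of that
observer are then autonomous. In the variables $e_1=\log(X^{-1}\hat X)$ and
$e_i=\hat x_i-x_i$, their linearization is
\[
\dot e_1=-\ad_ve_1+e_2-a_{d-1}e_1,\qquad
\dot e_i=e_{i+1}-a_{d-i}e_1\quad(2\le i\le d),
\]
with $e_{d+1}=0$. An eigenvalue $i\nu$ of $\ad_v$, $\nu>0$, contributes the
characteristic polynomial $h(s)+i\nu s^{d-1}$. Put $s=\nu^{-1/(d-1)}\sigma$
and let $\nu\to\infty$. The polynomial converges locally uniformly to
$a_0+i\sigma^{d-1}$, which has the root $a_0^{1/(d-1)}e^{i\pi/(2d-2)}$. For
$d\ge3$ this root has positive real part. Thus, for $d\ge3$ and any fixed
gains, the observer is unstable at all sufficiently high speeds, and the
conjecture fails.

\section{Conclusions}

For integrator chains on a compact connected group with isotropic white noise,
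the optimal long-run error depends on the input through the structure of the
group. Every bounded open-loop input gives the error of a maximal torus, and
the best input gives the error of the connected centre. Both statements hold
at every noise level. For small noise, the linear model on the Lie algebra
describes the worst feedback. Under bounded open-loop inputs on a non-abelian
group, the velocity error diverges for every estimator.

The reduction to a torus relies on speeds that grow without bound and on
measurements taken in continuous time. We have not determined the worst
feedback at a fixed noise level, nor an upper bound matching the rate in
Theorem~\ref{thm:velocity}. It also remains to design a finite-dimensional
observer whose error approaches that of the maximal torus.

\end{document}
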